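# Inexact Newton Methods of Order Greater Than Two for Smooth Full-Rank Under-Determined Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F:\mathbb R^m\to\mathbb R^n$, $m\ge n$, have a Jacobian of full rank. Simonis showed that inexact Newton methods with suitable forcing terms converge locally to a solution of $F(x)=0$ with $q$-order $1+p$ when $F'$ is Hölder continuous with exponent $p\le1$. Further smoothness does not raise the order of Newton's method above two.

We show that a well-chosen inexact step does better. For $1<p\le3$, an instance of Simonis's backtracking method attains $q$-order $\omega>2$ with no additional evaluations of $F$ or $F'$, where
$$\omega^\nu(\omega-2)=p-1 .$$
One may always take $\nu=n$. One may also take for $\nu$ the largest number of variables that enter a single equation nonlinearly, if this is smaller and those variables are known. No deterministic method that evaluates $F$ and $F'$ at one point per iteration guarantees a higher order.

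If $F$ and $F'$ may be evaluated at different points and $p>\sqrt2$, a second method exceeds the order $1+\sqrt2$ of King and Werner. The results are asymptotic and assume exact arithmetic. Both gains decrease exponentially in $\nu$.

## 1 Introduction

This paper concerns the rate at which the under-determined system $F(x)=0$, $F:\mathbb R^m\to\mathbb R^n$, can be solved with one function value and one Jacobian per iteration. Such systems arise from nonlinear eigenvalue problems and parameter-dependent differential equations. Square systems are included throughout.

The starting point is the convergence theory of Simonis [10]. An inexact Newton step leaves a residual in the linearized equation, and that theory controls the size of this residual. We also choose its direction, for two purposes. One part of the residual cancels the second-order Taylor term, which is estimated from earlier iterates. The other part steers the next iterate into a position where it will be useful for later estimates. The resulting order exceeds two, and we prove that it is the best possible for deterministic methods with the same information.

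Section 2 collects notation and earlier results. Section 3 presents the two new methods (Theorems 3 and 4) and the limits on the attainable order (Theorem 5). Section 4 evaluates the orders for the Bratu and Chan problems, where they are $2.359$ and $2.592$ at full-rank solutions on every grid.

## 2 Overview

### 2.1 Preliminaries

Norms are Euclidean, $A^+$ is the Moore–Penrose inverse, and $F=(F_1,\dots,F_n)$ is continuously differentiable. We write $f_k=\|F(x_k)\|$. Every algorithm stops if $f_k=0$.

**Definition 1.** A sequence $x_k\to x_*$ has *$q$-order* $\tau>1$ if $\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^\tau$ for large $k$. It has *$r$-order* $\tau$ if its errors are bounded by a sequence that tends to zero with $q$-order $\tau$.

**Definition 2.** Let $p>0$ and let $r$ be the largest integer below $p$. The Jacobian $F'$ is *Hölder with exponent $p$* if its $r$-th derivative exists and is Hölder continuous with exponent $p-r$. Thus $p=1,2,3$ mean that $F'$, $F''$, $F'''$, respectively, are Lipschitz.

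**Definition 3.** The system has *index* $\nu\in\{1,\dots,n\}$ if orthogonal projectors $P_1,\dots,P_n$ on $\mathbb R^m$ are given such that, for all $l,x,y$,
$$\nabla F_l(x)-\nabla F_l(y)\in\operatorname{Range}P_l,\qquad \min\{n,\operatorname{rank}P_l\}\le\nu .$$

Every system has index $n$, with $P_l=I$. If at most $\nu$ variables enter each equation nonlinearly, coordinate projectors give index $\nu$. From now on $F$ has index $\nu$.

**Hypothesis 1.** $F'$ has rank $n$ in an open convex set $\Omega$, and:

(i) $F'$ is Hölder with exponent $p$ in $\Omega$, and $\|F'(x)-F'(y)\|\le\gamma\|x-y\|^{\min\{p,1\}}$ there;

(ii) $\|F'(x)^+\|\le\mu$ in $\Omega$.

Let $\Omega_\rho$ be the set of points whose open $\rho$-neighborhood lies in $\Omega$.

**Lemma 1.** *Let $F'$ be Hölder with exponent $p\in(1,3]$ near a closed ball, and put $q=\min\{p-1,1\}$. Uniformly for $x$ and $x+d$ in the ball,*
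$$F(x+d)-F(x)-F'(x)d-\tfrac12F''(x)[d,d]=O(\|d\|^{2+q}),\tag{2.1}$$
$$F'(x+d)-F'(x)-F''(x)[d,\cdot\,]=O(\|d\|^{1+q}),\tag{2.2}$$
$$F(x+d)-F(x)-F'(x+\tfrac12d)d=O(\|d\|^{2+q}),\tag{2.3}$$
$$6\big(F(x+d)-F(x)-F'(x)d\big)-2\big(F'(x+d)-F'(x)\big)d-F''(x)[d,d]=O(\|d\|^{1+p}).\tag{2.4}$$

*Proof.* The first three left sides vanish when $F$ is quadratic, and the last vanishes when $F$ is cubic. Subtract from $F$ its Taylor polynomial at $x$ of degree two, or of degree three in (2.4) when $p>2$. Then apply the usual bounds for the remainder and its derivative. ∎

### 2.2 Inexact Newton Methods

Simonis combined the inexact Newton methods of [2, 3] with the normal flow method [12]. The steps satisfy
$$\|F(x_k)+F'(x_k)s\|\le\eta f_k,\qquad s\perp\operatorname{Null}F'(x_k),\tag{2.5}$$
with $\eta=\eta_k\le\eta_{\max}<1$. Algorithm INMU sets $x_{k+1}=x_k+s$. The backtracking algorithm BINMU first replaces $(s,\eta)$ by $(\theta s,\,1-\theta(1-\eta))$, with $\theta\in[\theta_{\min},\theta_{\max}]\subset(0,1)$, until
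$$\|F(x_k+s)\|\le[1-t(1-\eta)]f_k .$$
Here $t\in(0,1)$ is fixed.

**Theorem 1** ([10, Theorems 5 and 7]). *Assume Hypothesis 1 with $p\le1$, and let $\rho>0$. If $x_0\in\Omega_\rho$ and $f_0$ is small enough, the iterates of INMU converge to a zero of $F$. If $\eta_k=O(f_k^p)$, they do so with $q$-order $1+p$.*

**Theorem 2** ([10, Theorems 9 and 10]). *Backtracking terminates whenever $F'(x_k)$ has full rank. If a sequence generated by BINMU has a limit point $x_*$ at which $F'$ has full rank, then $F(x_*)=0$, $x_k\to x_*$, and the first trial step is accepted for all large $k$.*

Related work weakens the rank condition while keeping order two [16, 17], or replaces the Gauss–Newton matrix by a quasi-Newton approximation [8].

### 2.3 Newton-like Methods with Memory

We distinguish two kinds of method. Each query may depend on all earlier answers.

- A method of *type I* evaluates $F(x_k)$ and $F'(x_k)$ in iteration $k$.
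- A method of *type II* evaluates $F(x_k)$, and then $F'(z_k)$ at a point $z_k$ of its choice.

For one equation in one unknown, the effect of memory is classical. Traub [11] obtains order $1+\sqrt3$ in type I from one earlier point, and orders approaching three from more. Brent, Winograd and Wolfe [1] showed that three cannot be exceeded. Our lower bounds follow their idea of modifying the function without changing earlier answers.

In two or more dimensions, Woźniakowski [15] showed that memory does not raise the order of stationary type I methods, for a notion of order that allows the earlier points to be in arbitrary position. The role of position is familiar from secant methods, where good position is assumed [6] or restored when it is lost [4]. Our methods control the position, so they do not conflict with [15].

Second-order models built from earlier iterates appear in [9, 13], and the structure in Definition 3 is related to partial separability [5]. In type II, the method of King [7] and Werner [14] has order $1+\sqrt2$ for square systems with Lipschitz second derivative. To our knowledge, $2$ and $1+\sqrt2$ are the best orders previously guaranteed for general systems with $n\ge2$ without an assumption on the position of the iterates.

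## 3 Methods and Theories

### 3.1 Estimating Second Derivatives from Earlier Points

Let $w_0,\dots,w_\nu$ be points, with $w_0$ the most recent, and put $d_i=w_i-w_0$. Given $u\in\mathbb R^m$ and an equation number $l$, let $a\in\mathbb R^\nu$ minimize
$$\sum_{i=1}^\nu a_i^2\|d_i\|^2+\frac{\|\zeta\|^2}{\|d_\nu\|^2},\qquad \zeta=P_l\Big(u-\sum_i a_id_i\Big).\tag{3.1}$$
Put
$$g_i=\nabla F_l(w_i)-\nabla F_l(w_0),\qquad c_i=6\big(F_l(w_i)-F_l(w_0)-\nabla F_l(w_0)^Td_i\big)-2g_i^Td_i .$$
Define the $l$-th components of $T(u,v)$ and $Q(u)$ by
$$T_l(u,v)=\sum_i a_i\,g_i^Tv,\qquad Q_l(u)=\sum_i a_i^2c_i+2\sum_i a_i\,g_i^T\Big(\zeta+\sum_{j>i}a_jd_j\Big).$$
Both are taken to be zero if some $d_i=0$. The estimate $T$ uses only Jacobians.

Let $J_*=F'(x_*)$ have full rank, and let $\Pi=I-J_*^+J_*$ be the projector onto its null space. Call an $n\times\nu$ matrix $V$ with unit columns *spanning* if
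$$\operatorname{Range}(P_lJ_*^+V)=\operatorname{Range}(P_lJ_*^+)\quad\text{for all }l.$$
Spanning matrices exist. Indeed, $\operatorname{rank}(P_lJ_*^+)\le\nu$, so each of these finitely many conditions fails only on a proper algebraic set, and scaling the columns does not affect it. If $\nu=n$, the identity is spanning.

**Lemma 2.** *Let $F'$ be Hölder with exponent $p\in(1,3]$ near $x_*$, and let $V$ be spanning. There is $\varepsilon_0>0$ such that, for every $K$, the following holds with a constant $C$.*

*Suppose that the $w_i$ are within $\varepsilon_0$ of $x_*$, and that the vectors $J_*d_i/\|J_*d_i\|$ are defined and lie, in some order, within $\varepsilon_0$ of the columns of $V$. Suppose also that*
$$\|d_i\|\le K\min\{\|J_*d_i\|,\|d_\nu\|\},\quad \|\Pi d_i\|\le K\|d_i\|\|d_\nu\|,\quad \|\Pi u\|\le K\|u\|\|d_\nu\|.\tag{3.2}$$
*Then, with $q=\min\{p-1,1\}$,*
$$\|T(u,v)-F''(w_0)[u,v]\|\le C\|u\|\|v\|\|d_\nu\|^q,\tag{3.3}$$
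$$\|Q(u)-F''(w_0)[u,u]\|\le C\|u\|^2\Big(\|d_\nu\|^{p-1}+\sum_{i<\nu}\|d_i\|^q\Big).\tag{3.4}$$

*Proof.* Fix $l$, and let $U$ have columns $J_*d_i/\|J_*d_i\|$. Surjectivity is an open condition. Hence, for small $\varepsilon_0$, the map $P_lJ_*^+U$ is onto $\operatorname{Range}(P_lJ_*^+)$ with a uniformly bounded right inverse. Choose $b$ with
$$P_lJ_*^+Ub=P_lJ_*^+J_*u,\qquad\|b\|\le C\|u\|,$$
and set $a_i'=b_i/\|J_*d_i\|$. Then $|a_i'|\|d_i\|\le C\|u\|$, and
$$P_l\Big(u-\sum a_i'd_i\Big)=P_l\Pi\Big(u-\sum a_i'd_i\Big)$$
has norm at most $C\|u\|\|d_\nu\|$. So (3.1) is at most $C\|u\|^2$ at $a'$, and therefore at its minimizer. This gives
$$|a_i|\|d_i\|\le C\|u\|,\qquad \|\zeta\|\le C\|u\|\|d_\nu\|.$$

Let $H=\nabla^2F_l(w_0)$. Definition 3 and symmetry give $H=HP_l$. Thus
$$u^THv=\sum_i a_i(Hd_i)^Tv+\zeta^THv,$$
$$u^THu=\sum_i a_i^2\,d_i^THd_i+2\sum_i a_i(Hd_i)^T\Big(\zeta+\sum_{j>i}a_jd_j\Big)+\zeta^TH\zeta .$$
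By (2.2) and (2.4), $g_i=Hd_i+O(\|d_i\|^{1+q})$ and $c_i=d_i^THd_i+O(\|d_i\|^{1+p})$. The first identity now gives (3.3). The second bounds the error in $Q_l$ by
$$C\|u\|^2\Big(\|d_\nu\|^{p-1}+\|d_\nu\|^{1+q}+\sum_{i<\nu}\|d_i\|^q+\|d_\nu\|^2\Big).$$
Since $p-1\le1+q\le2$, this gives (3.4). ∎

### 3.2 A Steered Inexact Newton Method

Lemma 2 needs the recent residuals to point in prescribed directions. We arrange this by aiming each step at a small nonzero target.

Fix $n\times\nu$ matrices $V_1,V_2,\dots$ with unit columns, such that every neighborhood of every such matrix contains $V_M$ for infinitely many $M$. If $\nu=n$, one may take $V_M=I$ instead.

The methods keep two counters, initially $M=1$ and $h=0$. Given an exponent $e_k\ge2$, the target in iteration $k$ is
$$y_k=M^2f_k^{e_k}v_k,$$
where $v_k$ is column $1+(k\bmod\nu)$ of $V_M$. The iteration is a *hit* if
$$\|F(x_{k+1})-y_k\|\le Mf_k^{e_k},$$
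and a *miss* otherwise. After a hit, $h$ increases by one. After a miss, $h$ returns to zero and $M$ increases by one. In particular, $M\le k+1$ in iteration $k$.

A hit gives $f_{k+1}\le2M^2f_k^{e_k}$. If $M\ge2$, it also gives
$$f_{k+1}\ge f_k^{e_k},\qquad \big\|F(x_{k+1})/f_{k+1}-v_k\big\|\le2/M.\tag{3.5}$$

For $p>1$, let $\omega=\omega(\nu,p)$ be the root greater than two of
$$\omega^\nu(\omega-2)=p-1.$$
If $p\le3$, then $\omega<2+q\le3$ and $q\omega\ge p-1$.

**Algorithm SINMU: Steered Inexact Newton Method for Under-Determined Systems**

Let $x_0$, $p\in(1,3]$ and the parameters of BINMU be given, with $\eta_{\max}>0$. For $k=0,1,2,\dots$ do:

1. Find $u\perp\operatorname{Null}F'(x_k)$ with $\|F(x_k)+F'(x_k)u\|\le f_k^2$.
2. If $h\ge\nu+1$, set $e_k=\omega$ and $Q_k=Q(u)$, using $w_i=x_{k-i}$. Otherwise set $e_k=2$ and $Q_k=0$.
3. Find $s\perp\operatorname{Null}F'(x_k)$ with $\|F(x_k)+F'(x_k)s+\frac12Q_k-y_k\|\le f_k^{e_k}$.
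4. If $u$ or $s$ does not exist, or if $(s,\eta_{\max})$ violates (2.5), take instead any $s$ for which $(s,\eta_{\max})$ satisfies (2.5).
5. Backtrack from $(s,\eta_{\max})$ to obtain $x_{k+1}$. Update $h$ and $M$.

This is an instance of BINMU. Its additional work consists of a second linear solve with the same Jacobian and $n$ least-squares problems in $\nu$ unknowns. It stores the data from $\nu$ earlier iterates.

**Theorem 3.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm SINMU. Assume that it has a limit point $x_*$ at which $F'$ has full rank, and that $F'$ is Hölder with exponent $p\in(1,3]$ near $x_*$. Then $F(x_*)=0$ and $x_k\to x_*$ with $q$-order $\omega(\nu,p)>2$. For large $k$, each iteration evaluates $F$ once and $F'$ once.*

*Proof.* Constants in this proof are independent of $k$ and $M$.

By Theorem 2, $F(x_*)=0$, $x_k\to x_*$, and backtracking eventually ceases. From then on, $f_k$ decreases geometrically and $\|x_{k+1}-x_k\|\le Cf_k$. Summing the steps and using the local Lipschitz continuity of $F$, we obtain
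$$C^{-1}f_k\le\|x_k-x_*\|\le Cf_k.\tag{3.6}$$
Since $M\le k+1$, we also have $M^2f_k^\beta\to0$ for every $\beta>0$.

For large $k$, any $v\perp\operatorname{Null}F'(x_k)$ equals $F'(x_k)^Tb$ with $\|b\|\le C\|v\|$. As $\Pi J_*^T=0$,
$$\|\Pi v\|\le Cf_k\|v\|.\tag{3.7}$$

It suffices to show that there are finitely many misses. In that case $M$ is eventually constant and $f_{k+1}\le2M^2f_k^\omega$, and (3.6) completes the proof.

Suppose there are infinitely many misses, so that $M$ takes every positive integer value. Fix a spanning $V$, with $\varepsilon_0$ as in Lemma 2. Choose a large $M$ for which the columns of $V_M$ are within $\varepsilon_0/2$ of those of $V$. The iterations that use this $M$ have $k\ge M-1$, and the first has $h=0$. We show by induction that all of them are hits, which is a contradiction.

*Case $h\le\nu$.* The step from line 3 has linear residual at most $(M^2+1)f_k^2\le\eta_{\max}f_k$, so it is taken. Its length is $O(f_k)$. Hence $\|F(x_{k+1})-y_k\|\le Cf_k^2$, which is a hit when $M\ge C$.

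*Case $h\ge\nu+1$.* Iterations $k-\nu-1,\dots,k-1$ were hits. Let $d_i=x_{k-i}-x_k$ for $1\le i\le\nu$. By (3.6) and (3.7),
$$\|d_i\|\le Cf_{k-i},\qquad\|\Pi d_i\|\le Cf_{k-i}^2,$$
$$J_*d_i=F(x_{k-i})-F(x_k)+O(f_{k-i}^2)=F(x_{k-i})+O(M^2f_{k-i}^2).$$
The factor $M^2f_{k-i}$ is arbitrarily small when $M$ is large. Thus $\|d_i\|$ and $\|J_*d_i\|$ are comparable to $f_{k-i}$. By (3.5), the directions of the $J_*d_i$ are within $\varepsilon_0$ of the $\nu$ columns of $V$. Together with (3.7) for $u$, this verifies the assumptions of Lemma 2 with $K$ independent of $M$.

The first inequality in (3.5) gives $f_{k-i}\le f_k^{1/\omega^i}$. Therefore
$$\|d_\nu\|^{p-1}\le Cf_k^{(p-1)/\omega^\nu}=Cf_k^{\omega-2},\qquad \|d_i\|^q\le Cf_k^{q\omega/\omega^\nu}\le Cf_k^{\omega-2}\quad(i<\nu).$$
Since $\|u\|\le Cf_k$, estimate (3.4) yields
$$\|Q_k-F''(x_k)[u,u]\|\le Cf_k^\omega .$$
In particular, $\|Q_k\|\le Cf_k^2$. The step from line 3 thus has linear residual $O(M^2f_k^2)$. It is taken, and $\|s-u\|\le CM^2f_k^2$. By (2.1),
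$$\begin{aligned}F(x_{k+1})-y_k={}&\big(F(x_k)+F'(x_k)s+\tfrac12Q_k-y_k\big)+\tfrac12\big(F''(x_k)[u,u]-Q_k\big)\\&+\tfrac12\big(F''(x_k)[s,s]-F''(x_k)[u,u]\big)+O(f_k^{2+q}).\end{aligned}$$
The first two terms are $O(f_k^\omega)$, and the third is $O(M^2f_k^3)$. Because $\omega<2+q\le3$, the sum is at most $Cf_k^\omega$. This is a hit when $M\ge C$. ∎

**Corollary 1.** *Assume Hypothesis 1 with $p\in(1,3]$. If $x_0\in\Omega_\rho$ and*
$$f_0<\frac{t(1-\eta_{\max})}{\mu(1+\eta_{\max})}\,\rho,$$
*then SINMU either stops at a zero of $F$ or converges to one with $q$-order $\omega(\nu,p)$. If $\Omega=\mathbb R^m$, this holds for every $x_0$.*

*Proof.* While $x_k\in\Omega$, the next iterate exists by Theorem 2. Let $\Theta$ be the product of the backtracking factors in iteration $k$. Then
$$\|x_{k+1}-x_k\|\le\Theta\mu(1+\eta_{\max})f_k,\qquad f_k-f_{k+1}\ge\Theta t(1-\eta_{\max})f_k.$$
The total length of the steps is therefore less than $\rho$. An infinite sequence converges in $\Omega$, and Theorem 3 applies. ∎

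### 3.3 A Steered King–Werner Method

King and Werner evaluate the Jacobian at the predicted midpoint of the coming step. We use the estimate $T$ twice: to improve this prediction, and to correct for the error that remains in it.

First restrict $F$ to $x_0+\operatorname{Range}W$, where the columns of $W$ are an orthonormal basis of $\operatorname{Range}F'(x_0)^T$. The restricted system is square. It has index $\nu$, with the projectors onto $\operatorname{Range}(W^TP_l)$. Under Hypothesis 1 with $p>1$ and $x_0\in\Omega_\rho$, its inverse Jacobian has norm at most $2\mu$ within distance $\min\{\rho,1/(2\gamma\mu)\}$ of $x_0$. In this subsection the algorithm and its analysis refer to the restricted system.

For $p\in(1,2]$, define
$$\hat\omega(\nu,p)=\min\{1+p,\tau\},\qquad\text{where }\tau>2\text{ solves}\quad \tau=2+\tau^{-1}+(p-1)(\tau^{-\nu}+\tau^{-\nu-1}).$$
Since $1+\sqrt2$ solves $\tau=2+\tau^{-1}$, we have $\hat\omega>1+\sqrt2$ whenever $p>\sqrt2$.

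Write $A_j=F'(z_j)$, and let $T^j$ be the estimate $T$ formed from $w_i=z_{j-i}$. As a safeguard, a value $T^j(u,v)$ is replaced by zero if its norm exceeds $M\|u\|\|v\|$.

**Algorithm SKW: Steered King–Werner Method**

Let $x_0$ and $p\in(1,2]$ be given. For $k=0,1,2,\dots$ do:

1. If $h\ge\nu+2$, set $e_k=\hat\omega$. Otherwise set $e_k=2$ and omit the terms containing $T$ below.
2. If $k=0$, set $\hat s=0$. Otherwise set $u=A_{k-1}^{-1}(y_k-F(x_k))$ and $\hat s=u-A_{k-1}^{-1}T^{k-1}(u,x_k-z_{k-1})$.
3. Set $z_k=x_k+\frac12\hat s$ and evaluate $A_k$.
4. Set $u'=A_k^{-1}(y_k-F(x_k))$ and $s=u'-\frac12A_k^{-1}T^k(u',u'-\hat s)$.
5. Set $x_{k+1}=x_k+s$, evaluate $F(x_{k+1})$, and update $h$ and $M$.

**Theorem 4.** *Assume Hypothesis 1 with $p\in(1,2]$, and let $\rho>0$. There is $\varepsilon>0$, depending only on $\gamma$, $\mu$ and $\rho$, with the following property. If $x_0\in\Omega_\rho$ and $f_0\le\varepsilon$, then Algorithm SKW is well defined, and it either stops at a zero of $F$ or converges to one with $q$-order $\hat\omega(\nu,p)$.*

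*Proof.* We first show by induction that
$$f_k\le2^{-k}f_0,\qquad \|\hat s\|,\ \|s\|\le8\mu f_k .$$
For small $\varepsilon$, these bounds keep all points in the ball described above. They also make $M^2f_k$ and $Mf_{k-1}$ as small as we wish, because $M\le k+1$.

Thus $\|y_k\|\le f_k$ and $\|u\|\le4\mu f_k$. For $k\ge1$ we have $\|x_k-z_{k-1}\|\le12\mu f_{k-1}$, and the safeguard gives
$$\|\hat s-u\|\le CMf_{k-1}f_k\le4\mu f_k.\tag{3.8}$$
Likewise, $\|u'\|\le4\mu f_k$ and $\|s-u'\|\le CMf_k^2\le4\mu f_k$. Finally,
$$F(x_{k+1})=y_k-\tfrac12T^k(u',u'-\hat s)+O(f_k^2),\tag{3.9}$$
so $f_{k+1}\le CM^2f_k^2\le f_k/2$. The constants so far depend only on $\gamma$ and $\mu$. This completes the induction.

Assume the sequence is infinite. It converges to a zero $x_*$, (3.6) holds, and $f_{k+1}=o(f_k)$. By (3.8), $\hat s=-J_*^{-1}F(x_k)+o(f_k)$. Hence $z_k-x_*=\frac12J_*^{-1}F(x_k)+o(f_k)$, and
$$J_*(z_{j-i}-z_j)=\tfrac12F(x_{j-i})+o(f_{j-i})\qquad(1\le i\le\nu).\tag{3.10}$$

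Suppose there are infinitely many misses, and choose a large $M$ as in the proof of Theorem 3. Again it suffices to show that every iteration using this $M$ is a hit. If $h\le\nu+1$, this follows from (3.9) with the term $T^k$ omitted.

Let $h\ge\nu+2$. Here $\Pi=0$. By (3.5) and (3.10), Lemma 2 applies to both $T^{k-1}$ and $T^k$, with constants independent of $M$. In particular, the safeguard is inactive for large $M$, and $\hat s-u=O(f_kf_{k-1})$. With $q=p-1$, estimates (2.2) and (3.3) give
$$\begin{aligned}F(x_k)-y_k+F'(x_k)\hat s&=(F'(x_k)-A_{k-1})\hat s-T^{k-1}(u,x_k-z_{k-1})\\&=O\big(f_kf_{k-1}f_{k-\nu-1}^q\big).\end{aligned}$$
Since $A_k=F'(x_k)+O(f_k)$ and $A_k(\hat s-u')=F(x_k)-y_k+A_k\hat s$,
$$\|u'-\hat s\|\le C\big(f_kf_{k-1}f_{k-\nu-1}^q+f_k^2\big).$$
Also, $s-u'=O(f_k^2)$ and $x_k+\frac12s=z_k+\frac12(s-\hat s)$. Applying (2.3), (2.2) and (3.3) in turn, we obtain
$$\begin{aligned}F(x_{k+1})-y_k&=F(x_k)-y_k+A_ks+\tfrac12F''(z_k)[s,s-\hat s]+O(f_k^{1+p})\\&=\tfrac12\big(F''(z_k)[u',u'-\hat s]-T^k(u',u'-\hat s)\big)+O(f_k^{1+p})\\&=O\big(f_k^2f_{k-1}f_{k-\nu}^qf_{k-\nu-1}^q+f_k^{1+p}\big).\end{aligned}$$
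By (3.5), $f_{k-i}\le f_k^{1/\hat\omega^i}$ for $i\le\nu+1$. The definition of $\hat\omega$ gives
$$2+\hat\omega^{-1}+q(\hat\omega^{-\nu}+\hat\omega^{-\nu-1})\ge\hat\omega,\qquad 1+p\ge\hat\omega .$$
So $\|F(x_{k+1})-y_k\|\le Cf_k^{\hat\omega}$, which is a hit when $M\ge C$. ∎

### 3.4 Limits on the Order

The next theorem concerns arbitrary deterministic methods. They may know the projectors and all constants, and they may use unlimited memory and arithmetic.

**Theorem 5.** *Let $1\le\nu\le n\le m$, $x_0\in\mathbb R^m$ and $\varepsilon>0$, and fix a deterministic method. In each case below there is a system $F$ of index $\nu$, satisfying Hypothesis 1 with $\Omega=\mathbb R^m$, $\gamma=1$ and $\mu=2$, for which $f_0\le\varepsilon$ and, for some $C$,*
$$f_k\ge\exp(-C\tau^k)\quad\text{for all }k.$$

(a) *The method has type I, $p>1$, and $\tau=\omega(\nu,p)$.*

(b) *The method has type I, $F$ is required to be real analytic, and $\tau>2$ solves $\tau^{\nu-1}(\tau-2)=1$.*

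(c) *The method has type II, $p>0$, and $\tau=1+p$.*

(d) *The method has type II, $1<p\le2$, $\nu\ge6$, and $\tau=1+\sqrt2+2^{5-\lfloor\nu/2\rfloor}$.*

*In particular, the iterates do not converge to a zero with $q$-order or $r$-order greater than $\tau$.*

*Proof.* **The construction.** The first $\nu$ components of $F$ form a map $G$ of the first $\nu$ coordinates $u$. For $l>\nu$, let $F_l(x)$ be the $l$-th coordinate of $x-x_0$. Only the first $\nu$ coordinates of a query matter, and we denote these again by $x_k$ and $z_k$. The letter $c$ denotes small positive constants independent of $k$.

For a scalar function $\varphi$, let $N(\varphi)$ be the largest of the sup norms of its derivatives of orders $0,\dots,r+1$ and the $(p-r)$-Hölder constant of the last derivative, with $r$ as in Definition 2. In (b), let $N(\varphi)$ instead be a fixed multiple of the supremum of its holomorphic extension to $\|\operatorname{Im}u\|<1/2$. The multiple is chosen so that $N$ bounds the first two derivatives on $\mathbb R^\nu$.

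We build $G$ while the method runs. Initially $G(u)=u-u_*$, where $\|u_*-x_0\|=\sigma_0$ and $\sigma_0\le\varepsilon$ is small. Put $\lambda_0(u)=(u-x_0)^T(u_*-x_0)/\sigma_0$. All affine functions below have gradient of norm one.

We will add terms $v_j\varphi_j$ with $N(\varphi_j)\le1$ and $\|v_j\|\le2^{-j-1}$, $j\ge1$. Thus $\|G'-I\|\le1/2$ at all times. Consequently $G$ has a unique zero, always denoted by $u_*$, and
$$\tfrac12\|u-u_*\|\le\|G(u)\|\le\tfrac32\|u-u_*\|.$$

Call $\varphi$ *invisible* if it vanishes wherever $G$ has been evaluated and its gradient vanishes wherever $G'$ has been evaluated. Before answering a query, we may make a *move*. The $j$-th move, of size $\sigma$, requires an invisible $\varphi$ with
$$N(\varphi)\le1,\qquad|\varphi(u_*)|\ge2^{j+2}\sigma.\tag{3.11}$$
Choose an affine $\lambda$ that vanishes at the pending query point and at the $\nu-1$ preceding ones, as far as these exist. In type I, the pair $G(x_k),G'(x_k)$ counts as one query. Choose $u_*'=u_*\pm\sigma\nabla\lambda$ with $|\lambda(u_*')|\ge\sigma$, and replace $G$ by
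$$G-\frac{G(u_*')}{\varphi(u_*')}\,\varphi .$$
Since $|\varphi(u_*')|\ge3\cdot2^j\sigma$, the coefficient has norm at most $2^{-j-1}$. The new zero is $u_*'$, and no earlier answer changes.

Starting from $\sigma_0$, each size will be at most a third of the preceding one. Hence, at all later times,
$$|\lambda(u_*)|\ge\sigma/2,\tag{3.12}$$
and in particular $u_*$ stays at distance at least $\sigma/2$ from that query point.

Let $\sigma_k$ and $\lambda_k$ belong to the move made before answering $G(x_k)$. The limiting $G$ has the required smoothness, reproduces all answers, and satisfies $\|G(x_k)\|\ge\sigma_k/4$. It remains to choose moves for which $S_k=-\log\sigma_k=O(\tau^k)$.

We use the following fact. Suppose $\alpha_i\ge0$, $\tau>1$, and
$$S_{k+1}\le\sum_{i=0}^k\alpha_iS_{k-i}+C(k+1),\qquad\sum_{i\ge0}\alpha_i\tau^{-i-1}=1.\tag{3.13}$$
Then $S_k=O(\tau^k)$, because $\max_{j\le k}S_j/\tau^j$ grows by at most $C(k+1)\tau^{-k-1}$ at each step.

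Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one for $\|u\|\le1/2$ and zero for $\|u\|\ge1$. For $R\le1$ and affine $\lambda,\xi$, put
$$\psi_R(u)=cR^{1+p}\chi\Big(\frac{u-u_*}R\Big),\qquad \varphi_R[\lambda,\xi]=\frac{\psi_R\,\lambda\,\xi}{\max\{R,|\lambda(u_*)|\}\max\{R,|\xi(u_*)|\}} .$$
Rescaling to the unit ball shows that, in cases (a), (c) and (d), both have $N\le1$ when $c$ is small. Moreover,
$$|\varphi_R[\lambda,\xi](u_*)|=cR^{p-1}\min\{R,|\lambda(u_*)|\}\min\{R,|\xi(u_*)|\}.\tag{3.14}$$

**(a)** Put $\sigma_j=1$ for $j<0$. Before answering the query at $x_{k+1}$, use $\varphi_R[\lambda_k,\lambda_k]$ with $R=\sigma_{k-\nu}/2$. It vanishes to second order at the last $\nu$ query points. By (3.12), the older points are at distance at least $R$ from $u_*$, so it is invisible. By (3.14), we may take
$$\sigma_{k+1}=c\,2^{-k}\sigma_k^2\sigma_{k-\nu}^{p-1}.$$
This gives (3.13) with $\alpha_0=2$, $\alpha_\nu=p-1$ and $\tau=\omega(\nu,p)$.

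**(b)** The function $\phi(w)=w^2/(1+w^2)$ has modulus at most one for $|\operatorname{Im}w|\le1/2$. Use
$$\varphi=c\prod_{0\le i\le k/\nu}\phi\circ\lambda_{k-i\nu}.$$
Every earlier query point is a double zero of one of the factors, so $\varphi$ is invisible. By (3.12), $\phi(\lambda_j(u_*))\ge\sigma_j^2/5$. We may take $\sigma_{k+1}=c^{k+1}\prod_i\sigma_{k-i\nu}^2$. Then (3.13) holds with $2\sum_{i\ge0}\tau^{-i\nu-1}=1$, which is the stated equation.

**(c)** Make moves only before function evaluations. The $k+2$ annuli $R/2<\|u-u_*\|<R$, with $R=2^{-i}\sigma_k$ and $1\le i\le k+2$, are disjoint. One of them contains none of $z_0,\dots,z_k$. For that $R$, the function $\psi_R$ is invisible. We may take $\sigma_{k+1}=c^{k+1}\sigma_k^{1+p}$, and (3.13) applies.

**(d)** It is enough to treat $p=2$, since the resulting $F''$ is bounded and Lipschitz. Put
$$a=\sqrt2-1,\qquad\ell=\lfloor\nu/2\rfloor-1,\qquad\theta=2^{2-\ell}\le1,$$
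so that $\tau=2+a+4\theta$.

We also make a move before answering $G'(z_k)$. Denote its size by $\delta_k$ and its affine function by $\lambda_k'$. In addition, we maintain a number $b_k$ and an affine function $\xi_k$ that vanishes at $z_{k-\ell},\dots,z_k$, with $|\xi_k(u_*)|\ge b_k/2$ at all later times.

To start, add two fictitious queries at a point $x_{-1}=z_{-1}$ on $\{\lambda_0=0\}$ at distance one from $x_0$. Let $\lambda_{-1}'=\xi_{-1}$ vanish there and be at least one at $u_*$. Put $\delta_{-1}=b_{-1}=\sigma_0^{1/3}$. Indices below $-1$ are ignored.

The sizes will be $\delta_k=\sigma_k^{1+\theta}b_{k-1}$ and, according to two cases defined below,
$$\begin{array}{lll}\text{Case 1:}&b_k=\sigma_k^{1+\theta},&\sigma_{k+1}=\sigma_k^{2+3\theta}b_{k-1};\\[2pt]\text{Case 2:}&b_k=\delta_k,&\sigma_{k+1}=\sigma_k^{2+3\theta}b_{k-1}^{1-a}.\end{array}$$
Since $a(2+a)=1$, both cases give
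$$\sigma_{k+1}b_k^a=\sigma_k^{2+a+(3+a)\theta}b_{k-1}\ge(\sigma_kb_{k-1}^a)^\tau .$$
Thus $S_k=O(\tau^k)$. We must show that these moves can be made.

First, by induction,
$$\sigma_k\le b_{k-1}\le1,\qquad \sigma_k^2b_{k-1}^{1-a}\le\delta_{k-1}^3\le\sigma_k.\tag{3.15}$$
These hold for $k=0$. If they hold for $k$, then in both cases
$$\delta_k^3\le\sigma_{k+1}\le\sigma_k^{1-a}\delta_k\le b_k\le1,\qquad \sigma_{k+1}^2b_k^{1-a}\le\sigma_k^{5-a+6\theta}b_{k-1}^{3-3a}\le\delta_k^3 .$$
The last inequality uses $\sigma_k^{2-a}\le b_{k-1}^{3a}$, which holds because $2-a\ge3a$.

For small $\sigma_0$, successive sizes therefore decrease by a factor of at least three. Also $\sigma_{k+1}\le\sigma_k^2$. Hence, for small $\sigma_0$, requirement (3.11) holds for a move of size $\sigma\in\{\delta_k,\sigma_{k+1}\}$ as soon as
$$|\varphi(u_*)|\ge c\,\sigma_k^{-\theta/4}\sigma.\tag{3.16}$$

Put $R=\sigma_k^{\theta/4}$. Query points of index at most $k-\ell-1$ are at distance at least $\delta_{k-\ell-1}/2\ge\sigma_{k-\ell}\ge R$ from $u_*$. The remaining queries through $z_k$ number at most $2\ell+2\le\nu$.

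It follows that $\varphi_R[\lambda_k,\xi_{k-1}]$ is invisible before $G'(z_k)$ is answered. By (3.14), its modulus at $u_*$ is at least $cR^3\sigma_kb_{k-1}$. This gives (3.16) for the move of size $\delta_k$.

After that move, let $\mathcal A$ be the affine hull of the points $x_j,z_j$ with $k-\ell\le j\le k-1$. Place the origin in $\mathcal A$. Let $X,Y,Z$ be the projections of $x_k,u_*,z_k$ onto $\mathcal A^\perp$. Applying (3.12) to $\lambda_{k-1}'$ and $\lambda_k$ gives
$$\|Y\|\ge\delta_{k-1}/2,\qquad\operatorname{dist}(Y,\mathbb RX)\ge\sigma_k/2.$$

*Case 1: $\operatorname{dist}(Y,\mathbb RZ)\ge\sigma_k/16$.* There is an affine $\xi_k$ that vanishes on $\mathcal A$ and at $z_k$, with $|\xi_k(u_*)|\ge\sigma_k/16\ge b_k$. Later moves total at most $\delta_k/2\le b_k/2$, so $\xi_k$ has the required property. The function $\varphi_R[\lambda_k',\xi_k]$ is invisible, and its modulus at $u_*$ is at least $cR^3\delta_kb_k$. This gives (3.16) for $\sigma_{k+1}$.

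*Case 2: $\operatorname{dist}(Y,\mathbb RZ)<\sigma_k/16$.* Set $\xi_k=\lambda_k'$. By (3.15), it suffices to find an invisible $\varphi$ with $N(\varphi)\le1$ and
$$|\varphi(u_*)|\ge c\min\{R\sigma_k^2,\delta_{k-1}^3\}.\tag{3.17}$$
For one of the radii $R'=\delta_{k-1}/4$ and $R'=\delta_{k-1}/8$, the gradient of $\varphi_2=\psi_{R'}$ vanishes at $z_k$. This function also vanishes near every query point of index less than $k$. If $\varphi_2(x_k)=0$, take $\varphi=\varphi_2$.

Otherwise, $\|x_k-u_*\|<\delta_{k-1}/4$, and so $\|X\|\ge\|Y\|/2$. Also $Z\ne0$, since $\|Y\|>\sigma_k/16$. The sine of the angle between lines satisfies the triangle inequality, so
$$D:=\operatorname{dist}(X,\mathbb RZ)\ge\frac{\|X\|}{\|Y\|}\Big(\frac{\sigma_k}2-\frac{\sigma_k}{16}\Big)\ge\frac{\sigma_k}8 .$$
Choose an affine $\xi$ that vanishes on $\mathcal A$ and at $z_k$, with $\xi(x_k)=D$. Then $|\xi(u_*)|\le\sigma_k/16\le\min\{D/2,R\}$.

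Let $\varphi_1=\varphi_R[\xi,\xi]$. Like $\varphi_2$, it is invisible except for its value at $x_k$. By (3.15), $\|x_k-u_*\|\le\sigma_k^{1/3}/4\le R/2$. Hence
$$\alpha:=\varphi_1(x_k)=cRD^2,\qquad0\le\varphi_1(u_*)\le\alpha/4,\qquad0<\varphi_2(x_k)\le\beta:=\varphi_2(u_*)=cR'^3 .$$
The function
$$\varphi=\frac{\alpha\,\varphi_2-\varphi_2(x_k)\,\varphi_1}{\alpha+\beta}$$
is invisible and has $N(\varphi)\le1$. Its value at $u_*$ is at least $\frac34\alpha\beta/(\alpha+\beta)\ge\frac38\min\{\alpha,\beta\}$. This proves (3.17). ∎

## 4 Test Problems

The table lists the orders for small indices. Its entries are roots of the equations in Section 3; no numerical experiments are reported.

| $\nu$ | SINMU, $p=2$ | SINMU, $p=3$ | Type I upper bound, analytic $F$ | SKW, $p=2$ |
|---|---|---|---|---|
| 1 | 2.414 | 2.732 | 3 | 2.831 |
| 2 | 2.206 | 2.359 | 2.414 | 2.592 |
| 3 | 2.107 | 2.190 | 2.206 | 2.492 |
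| 4 | 2.056 | 2.102 | 2.107 | 2.448 |

The finite-difference Bratu and Chan problems used in [10] have the form
$$F_l(u,\lambda)=(\Delta_hu)_l+\lambda\,g(u_l),$$
where $g$ is analytic and $\lambda$ is an unknown. Only $u_l$ and $\lambda$ enter equation $l$ nonlinearly, so the index is two on every grid. Near a solution with full-rank Jacobian, SINMU therefore has order $2.359$ and SKW has order $2.592$. The constants in these estimates may depend on the grid.

## 5 Summary

### 5.1 Summary

For deterministic type I methods on full-rank systems of index $\nu$, the best guaranteed order is now determined for every $p\le3$. It is $1+p$ for $p\le1$, by Theorems 1 and 5(c). It is $\omega(\nu,p)>2$ for $1<p\le3$, by Corollary 1 and Theorem 5(a), and an instance of BINMU attains it.

Further smoothness helps little. The function $\tau^\nu(\tau-2)$ has derivative at least $2^\nu$ for $\tau\ge2$, so the bound in Theorem 5(b) exceeds $\omega(\nu,3)$ by at most $2\cdot4^{-\nu}$.

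For type II methods, Theorem 4 is optimal whenever $\hat\omega=1+p$, which includes $1<p\le\sqrt2$. For $\sqrt2<p\le2$, it exceeds the King–Werner order for every $\nu$. In that range, Theorem 5(d) shows that $1+\sqrt2$ is the best order a deterministic method can guarantee independently of $\nu$.

### 5.2 Future Work

We have not determined the exact optimal order for type I when $p>3$, or for type II beyond the range where $\hat\omega=1+p$. The lower bounds do not cover randomized methods.

The corrections begin only after at least $\nu+1$ steered iterations. Any practical benefit is therefore likely to be confined to small indices or high-precision computation, and it remains to be tested.
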